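# Towards Conditioning-Free Linear Convergence: A Sampled-Barrier Approach for Finite Sums with Many Components

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the query complexity of minimizing a $\mu$-strongly convex objective on $\mathbb R^d$ that is the average of $n$ convex $L$-smooth components plus a known convex regularizer. A query returns one value or one partial derivative of one component, and arithmetic is not counted. Known linearly convergent methods pay, beyond the cost $nd$ of one gradient, either a power of $\kappa=L/\mu$ or another factor $d$. We propose a randomized method that needs only $nd+\mathrm{poly}(d)$ queries per digit of accuracy, up to logarithmic factors in $n$, $d$ and $\kappa$. If $\kappa$ and the inverse accuracy are polynomial in $n$, and $\log^4n\le d\le n^{c_0}$ for a small constant $c_0$, its expected total cost is $O(nd)$, which is optimal. If a call returns both a value and a full gradient, the method needs $\widetilde O(n\sqrt d+\mathrm{poly}(d))$ calls per digit, against $nd$ for cutting planes. For $n\ge d$ and $\kappa\ge nd$, we prove that $\widetilde\Omega(nd^{1/3})$ such calls are necessary.

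**CCS Concepts:** Theory of computation → Convex optimization.

**Keywords:** Finite Sum; Linear Convergence; Oracle Complexity

## 1. INTRODUCTION

Many learning tasks reduce to the composite problem

$$\min_{w\in\mathbb R^d}\;P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{c=1}^nf_c(w).\tag{1.1}$$

Zhang *et al.* [1] train a query auto-completion model of this form using stored gradients, mini-batches and one random coordinate per iteration. Their Theorem 3.5 establishes linear convergence. For mini-batches of size one, its proof gives the contraction factor $1-1/(2d(n+\kappa))$. In their model $\mu$ is the weight of the $\ell_2$ penalty, so the guarantee deteriorates as this weight shrinks.

Acceleration lowers the cost per digit from $d(n+\kappa)$ to $d(n+\sqrt{n\kappa})$ partial derivatives [2, 3]. The factor $n+\sqrt{n\kappa}$ is essentially optimal when the dimension is large compared with $n$ [4]. In lower dimension, cutting-plane methods depend only logarithmically on $\kappa$ [5]. However, they evaluate the entire sum about $d$ times per digit, which costs $nd^2$ partial derivatives.

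**New Question, New Challenge.** Can a method be as insensitive to $\kappa$ as cutting planes, yet compute as few full gradients as variance reduction does on well-conditioned problems? The obstacle is that a handful of components may determine the optimum. A mini-batch misses them, and they may look like all the others until the iterate comes close to where they act.

**Our Approach.** We use a uniform sample of components to define a convex body on which few components can be large at any one point. We follow a central path for the entropic barrier of this body. Before each step, a few random function values identify the components that matter nearby.

Our contributions are as follows.

- Under assumptions no stronger than those of [1], and with access to function values, we obtain a linear rate that depends on $\kappa$ only through logarithms (Theorem 3.6).
- When $\kappa$ and $1/\varepsilon$ are polynomial in $n$ and $\log^4n\le d\le n^{c_0}$, the total cost is $\Theta(nd)$ scalar queries (Corollary 3.7 and Theorem 4.1). For $\kappa\ge nd^2$, this saves a factor of at least $d$ over the best earlier bound known to us.
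- We prove a lower bound for arbitrary randomized first-order methods that remains valid when $d$ is much smaller than $n$ (Theorem 4.1).

The improvement concerns queries, and it requires $n$ to exceed a large polynomial in $d$ and $\log\kappa$.

## 2. COMPONENTS AND QUERIES

**Assumptions.** Each $f_c:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The function $R$ is proper, closed, convex and known, and need not be separable. The objective $P$ is $\mu$-strongly convex with minimizer $w^*$. The constants $L\ge\mu>0$ are known. We write

$$\kappa=L/\mu,\qquad \ell=\log(4nd\kappa).$$

**Terminology.**

*Scalar query:* one evaluation of $f_c(w)$ or $\nabla_jf_c(w)$.

*First-order call:* one evaluation of the pair $f_c(w),\nabla f_c(w)$.

*Value pass:* the values of all $n$ components at one point.

*Gradient pass:* their values and gradients at one point.

*$\Delta$-good point:* a point $w$ such that $\langle s,w-w^*\rangle\le\Delta$ for some $s\in\partial P(w)$.

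A $\Delta$-good point satisfies

$$\mu\|w-w^*\|^2\le\Delta,\quad P(w)-P(w^*)\le\Delta,\quad F(w^*)-F(w)-\langle\nabla F(w),w^*-w\rangle\le\Delta.\tag{2.1}$$

The first two bounds follow from strong convexity. The third follows from $F(w^*)-F(w)\le R(w)-R(w^*)\le\langle s-\nabla F(w),w-w^*\rangle$.

**Example 1 (Rare Components).** Suppose one component puts a steep penalty on a halfspace that contains the minimizer of the others. A small uniform mini-batch is unlikely to include it. A value pass at a point well inside the halfspace exposes it.

**Example 2 (Shared Walls).** Suppose every component is a multiple of the squared distance to the unit ball, except for a few that use the ball with a cap removed. A query detects such a cap only if its projection onto the ball lands in the cap. Distant probes are therefore no more informative than probes inside the shared wall. In general, the shape of this wall is unknown.

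## 3. SAMPLED-BARRIER APPROACH

### 3.1 Design Overview

The method works in *epochs*. An epoch turns a $\Delta$-good point into a $(\Delta/A)$-good point, where $A=2n^{1/8}$. It makes one gradient pass to linearize the components and then takes $O(\sqrt d\,\ell)$ *steps*. Each step makes $O(\ell)$ value passes. All its other queries go to a small subset of the components.

We use the parameters

$$H=d\log(4\kappa),\qquad \bar\beta=14AH,\qquad M=\kappa+4\bar\beta\kappa^2,\qquad h=d^{-1/2},$$

$$\delta=\frac1{C_0d\ell^2},\qquad k=\lceil4\log(n/\delta)\rceil,\qquad V=1+8n^{1/4}\Big(d\log(9\kappa)+\log\frac1\delta\Big),$$

$$W=kV+1,\qquad \tau=\frac1{C_1\bar\beta^2Wd\ell}.$$

A step radius $r\le1/100$ is chosen first as a sufficiently small absolute constant. Then $C_0$, and finally $C_1$, are chosen sufficiently large.

### 3.2 Problem Formulation

Let an epoch start from a $\Delta$-good point $w_0$. Substitute $w=w_0+\sqrt{\Delta/\mu}\,x$ and define

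$$g_c(x)=\frac{f_c(w)-f_c(w_0)-\langle\nabla f_c(w_0),w-w_0\rangle}{n\Delta},\qquad G=\sum_cg_c,$$

$$Q(x)=\frac{\langle\nabla F(w_0),w-w_0\rangle+R(w)-R(w_0)}{\Delta}.$$

Then $G+Q=(P-P(w_0))/\Delta$. After the gradient pass at $w_0$, the function $Q$ is known and a value of $g_c$ costs one scalar query. Each $g_c$ is convex, nonnegative and $(\kappa/n)$-smooth, with $g_c(0)=0$ and $\nabla g_c(0)=0$.

Let $x^*$ correspond to $w^*$, and put $p^*=G(x^*)+Q(x^*)$. By (2.1),

$$\|x^*\|\le1,\qquad G(x^*)\le1,\qquad -1\le p^*\le0.\tag{3.1}$$

### 3.3 Barrier Function

Draw a set $\mathcal S$ that contains each component independently with probability $n^{-1/4}$, and let

$$K=\Big\{x:\ \|x\|\le2,\ \sum_{c\in\mathcal S}g_c(x)\le2\Big\}.$$

By (3.1) and smoothness, $K$ contains the balls of radius $1/(2\kappa)$ around $0$ and $x^*$, whatever $\mathcal S$ is.

Let $\pi_\theta$ have density proportional to $e^{\langle\theta,x\rangle}$ on $K$, with mean $m(\theta)$ and covariance $\Sigma(\theta)$. Define

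$$\Lambda(\theta)=\log\mathbb E_{X\sim\pi_0}e^{\langle\theta,X\rangle},\qquad \Phi(x)=\sup_\theta\{\langle\theta,x\rangle-\Lambda(\theta)\}.$$

Then $\nabla\Lambda=m$, $\nabla^2\Lambda=\Sigma$, $\nabla\Phi(m(\theta))=\theta$ and $\nabla^2\Phi(m(\theta))=\Sigma(\theta)^{-1}$. Also $\Phi\ge0=\Phi(m(0))$. Jensen's inequality on the ball around $x^*$ gives $\Lambda(\theta)\ge\langle\theta,x^*\rangle-H$, so

$$\Phi(x^*)\le H.\tag{3.2}$$

We rely on three published facts.

**(F1)** The functions $\Lambda$ on $\mathbb R^d$ and $\Phi$ on $\operatorname{int}K$ are self-concordant [6]. For such a function $f$, write $\|v\|_x^2=v^\top\nabla^2f(x)v$ and $t=\|z-x\|_x$. Then [7, §4.1]

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+t-\log(1+t).$$

If $t<1$, then $z$ is in the domain and $(1-t)^2\nabla^2f(x)\preceq\nabla^2f(z)\preceq(1-t)^{-2}\nabla^2f(x)$.

**(F2)** Linear images of log-concave distributions are log-concave. A log-concave real variable $Y$ with mean $0$ and variance $1$ has density at most $1$, satisfies $\mathbb P(Y\ge0)\ge1/e$, and has $\mathbb EY^4=O(1)$ [8, §5].

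**(F3)** If a convex body lies between the balls of radii $1/(2\kappa)$ and $2$ around the origin, then $\pi_\theta$ can be sampled within total variation distance $\zeta$ using $\mathrm{poly}(d,\log(2\kappa),\log(2+\|\theta\|),1/\zeta)$ membership tests [8, 9].

### 3.4 Composite Objectives

We smooth the known part of the objective. Let $z(x)$ minimize $Q(z)+\frac M2\|z-x\|^2$, and let $\widetilde Q(x)$ be the minimum value. The function $\widetilde Q$ is convex and $M$-smooth, with $\nabla\widetilde Q(x)=M(x-z(x))\in\partial Q(z(x))$. Put

$$U=G+\widetilde Q-p^*,\qquad \psi_\beta=\beta U+\Phi.$$

The constant $p^*$ appears only in the analysis. We have $U(x^*)\le0$, and for $\|x\|\le2$,

$$-\frac1{2\bar\beta}\le U(x)\le2\kappa+2M+1.\tag{3.3}$$

The upper bound uses $Q(0)=0$. For the lower bound, let $t=\|z(x)-x\|$. Since $G+Q\ge p^*$,

$$U(x)\ge G(x)-G(z(x))+\tfrac M2t^2\ge-2\kappa t+\tfrac{M-\kappa}2t^2\ge-\frac{2\kappa^2}{M-\kappa}.$$

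### 3.5 Optimization

#### 3.5.1 Algorithm

An epoch makes its gradient pass, draws $\mathcal S$, and sets $\theta=0$ and $\beta=1/(2\kappa+2M+1)$. It then repeats the following step.

**I.** Draw $\lceil C_1d^2/\delta\rceil$ points from $\pi_\theta$, with empirical mean $\hat m$ and covariance $\hat\Sigma$. In the first step, set $y=\hat m$. Write

$$|v|^2=v^\top\hat\Sigma^{-1}v,\qquad |u|_*^2=u^\top\hat\Sigma u,\qquad E(t)=\{z:|z-\hat m|\le t\}.$$

**II.** Draw $k$ further points $X_1,\dots,X_k$ from $\pi_\theta$ and make a value pass at each. Set $b_c=1/n+\max_jg_c(X_j)$.

**III.** Put each $c$ in a mini-batch $\mathcal B$ independently with probability $p_c=\min\{1,b_c/\tau\}$. Let $\hat G=\sum_{c\in\mathcal B}g_c/p_c$.

**IV.** Use the ellipsoid method to find $\tilde z\in\mathbb R^d$ with $|\nabla q(\tilde z)|_*\le r^2$, where

$$q(z)=\beta\big(\hat G(z)+\widetilde Q(z)\big)+\langle\theta,z\rangle+\tfrac12|z-\hat m|^2.$$

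**V.** If $|\tilde z-y|\le r$, call the step *centered* and set $y\leftarrow\tilde z$. Otherwise call it *long* and set $y\leftarrow y+r(\tilde z-y)/|\tilde z-y|$.

**VI.** Set $\theta\leftarrow\theta+\hat\Sigma^{-1}(y-\hat m)$. If the step was centered and $\beta\ge\bar\beta$, return the point $w$ corresponding to $z(y)$. If it was centered and $\beta<\bar\beta$, set $\beta\leftarrow(1+h)\beta$.

An epoch is abandoned, and returns $w_0$, if $\hat\Sigma$ is singular or if it exceeds the budgets in Lemmas 3.4 and 3.5.

Epochs are grouped into *rounds*, whose success can be checked. Define

$$\mathcal T(w)=\operatorname{prox}_{R/L}\big(w-\nabla F(w)/L\big),\qquad e(w)=\|w-\mathcal T(w)\|.$$

A round at $w$ starts from $\mathcal T(w)$ with $\Delta=4L^2e(w)^2/\mu$. It runs $J_0=\lceil2\log(4\kappa^2A)/\log A\rceil$ epochs, dividing $\Delta$ by $A$ after each. Its result $w'$ replaces $w$ only if $e(w')\le e(w)/(\kappa A)$. Starting from $w^{(0)}$, we repeat rounds until $e(w)\le\varepsilon\,e(w^{(0)})/(4\kappa)$ and then output $\mathcal T(w)$.

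REMARK 3.1 (FINDING RARE COMPONENTS). *The covariance of the probes is the inverse Hessian of the barrier. One family of distributions therefore keeps the probes inside $K$ and certifies the region in which the next step is taken.*

REMARK 3.2 (ONE BARRIER FOR ALL COMPONENTS). *Components discovered in Step II enter $\hat G$ but never change $\Phi$. The number of steps thus scales with $\sqrt d$, however many components are discovered.*

#### 3.5.2 Computational Complexity

Queries arise in four places: the gradient pass, the value passes of Step II, membership tests for $K$, and gradients of $\hat G$. A membership test costs $|\mathcal S|$ scalar queries, and a gradient of $\hat G$ costs $d|\mathcal B|$. The next lemma is what keeps $\mathcal B$ small.

LEMMA 3.3. *With probability at least $1-2\delta$, we have $|\mathcal S|\le n^{3/4}/\delta$ and $\sum_c\min\{g_c(x),1\}\le V$ for all $x\in K$.*

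The proof appears in Appendix A.1.

#### 3.5.3 Optimum and Convergence

Call a step *accurate* if, with $m=m(\theta)$ and $\Sigma=\Sigma(\theta)$,

$$\|\hat m-m\|_{\Sigma^{-1}}\le r^2,\qquad(1-r)\Sigma\preceq\hat\Sigma\preceq(1+r)\Sigma,\tag{3.4}$$

$$|\nabla\hat G(z)-\nabla G(z)|_*\le\frac{r^2}{2\bar\beta}\quad\text{for all }z\in E(2r).\tag{3.5}$$

LEMMA 3.4. *If $w_0$ is $\Delta$-good and every step is accurate, the epoch ends within $T=O(\sqrt d\,\ell)$ steps and returns a $(\Delta/A)$-good point.*

LEMMA 3.5. *Suppose that $w_0$ is $\Delta$-good, the event of Lemma 3.3 holds, and all earlier steps were accurate. With probability $1-O(\delta)$, the next step is accurate and uses $k$ value passes and $n^{3/4}(d\ell)^{O(1)}$ further scalar queries.*

These lemmas are proved in Appendices A.2 and A.3. They yield the main result.

THEOREM 3.6. *Under the assumptions of §2, let $w^{(0)}\in\mathbb R^d$, $\varepsilon\in(0,1)$ and*

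$$J=1+\frac{\log(\kappa/\varepsilon)}{\log(2n)}.$$

*With probability one, the algorithm returns $w$ with $\|w-w^*\|\le\varepsilon\|w^{(0)}-w^*\|$. For an absolute constant $C$, it uses in expectation*

- *$O(J)$ gradient passes,*
- *$O(J\sqrt d\,\ell^2)$ value passes, and*
- *$O\big(Jn^{3/4}(d\ell)^C\big)$ further scalar queries.*

*In particular, it uses $O\big(J(nd+n\sqrt d\,\ell^2+(d\ell)^{4C})\big)$ scalar queries, or $O\big(J(n\sqrt d\,\ell^2+(d\ell)^{4C})\big)$ first-order calls.*

COROLLARY 3.7. *There is an absolute constant $c_0>0$ with the following property. For each fixed $a\ge1$, if $n\ge2$, $\kappa\le n^a$, $1/\varepsilon\le n^a$ and $\log^4n\le d\le n^{c_0}$, then the expected number of scalar queries is $O_a(nd)$.*

Both statements are proved in Appendix A.4.

## 4. EVALUATION

Our evaluation is analytical. We compare the guarantee with earlier ones and then examine how far it can be improved.

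### 4.1 Methods for Comparison

**Table 1: Query bounds up to constants, for $n\ge(d\ell)^{4C}$. Logarithmic terms due to the initial error are omitted for earlier methods.**

| Method | Scalar queries | First-order calls |
|---|---|---|
| Zhang *et al.* [1] | $d(n+\kappa)\log\frac1\varepsilon$ | – |
| Accelerated variance reduction [2, 3] | $d(n+\sqrt{n\kappa})\log\frac1\varepsilon$ | $(n+\sqrt{n\kappa})\log\frac1\varepsilon$ |
| Cutting planes [5] | $nd^2\log\frac\kappa\varepsilon$ | $nd\log\frac\kappa\varepsilon$ |
| **Theorem 3.6** | $(nd+n\sqrt d\,\ell^2)J$ | $n\sqrt d\,\ell^2J$ |

Consider the range of Corollary 3.7 with $\kappa\ge nd^2$. The saving over all earlier rows is a factor of at least $d$ in scalar queries, and a factor $\sqrt d$ up to logarithms in first-order calls.

### 4.2 Lower Bounds

THEOREM 4.1. *Fix $n$, $d$ and $\kappa\ge1$. Suppose a randomized algorithm achieves $\mathbb E\|w-w^*\|^2\le10^{-4}\|w^*\|^2$ on every instance of §2 with $R=0$.*

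*(a) If it uses scalar queries, then on some instance it makes at least $0.99\,nd$ of them in expectation.*

*(b) If it uses first-order calls, then on some instance their expected number is*

$$\Omega\left(n+n\min\left\{n,\ \sqrt{\kappa/n},\ \Big(\frac d{\log(2nd)}\Big)^{1/3}\right\}\right).$$

The proof appears in Appendix A.5. Part (a) is elementary, and it shows that Corollary 3.7 is optimal for $\varepsilon\le1/100$.

Part (b) locates where dimension starts to help. Assume $n\ge(d\ell)^{4C}$ and ignore logarithms. The bound $n+\sqrt{n\kappa}$ on first-order calls is optimal for $\kappa\le nd^{2/3}$. Theorem 3.6 shows that it is not optimal once $\kappa$ exceeds $nd$.

## 5. RELATED WORK

Following [1], work on variance reduction has introduced acceleration [2, 3], nonseparable regularizers in coordinate methods [10], nonuniform smoothness constants [11], and methods that use only function values [12]. All these bounds are polynomial in the condition number. Statistical preconditioning [13] reduces this dependence when sampled Hessians resemble the full Hessian, which we do not assume. Hannah *et al.* [14] obtained a factor $1/\log(n/\kappa)$ for $\kappa\ll n$, similar to the denominator in $J$.

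The closest result with logarithmic dependence on conditioning that we know is due to Dong *et al.* [15]. They combine cutting planes with an interior-point method and use $\widetilde O(\sum_cd_c)$ calls when $f_c$ depends on $d_c$ coordinates. For dense components this is $\widetilde O(nd)$. Lee and Sidford [16] obtain $\widetilde O(\sqrt d)$ iterations for linear programs whose constraints are given explicitly.

Several of our ingredients come from earlier work. Linearizing at an anchor point is the control variate of Johnson and Zhang [17]. Using a uniform sample to make violations rare goes back to Clarkson [18], and Step III is a form of sensitivity sampling [19]. The barrier is that of Bubeck and Eldan [6]. Its connection with annealing [20] was identified by Abernethy and Hazan [21]. Keeping part of the objective outside the barrier follows proximal path-following [22]. The new element is to build the barrier from sampled residuals and use its own distributions to certify each mini-batch.

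Our lower bound uses chains with random directions and flat regions, as in Woodworth and Srebro [4]. Hiding the links in random components follows Carmon *et al.* [23]. The exponent $1/3$ and the use of walls also occur in lower bounds for parallel optimization [24, 25].

## 6. CONCLUSION AND DISCUSSION

With function values available and $n$ above a polynomial in $d$ and $\log\kappa$, the linear rate of Zhang *et al.* can be freed of its polynomial dependence on $\kappa$. In the range of Corollary 3.7, solving the problem takes the same order of scalar queries as computing one gradient.

The result has three limitations. First, the exponent $C$ is large and has not been optimized, so nothing is gained when $d>n$, as in the data set of [1]. Second, our steps update all coordinates and involve substantial arithmetic. Third, for first-order calls we have not closed the gap between $nd^{1/3}$ and $nd^{1/2}$.

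## APPENDIX

## A. THEORETICAL ANALYSIS

### A.1 Proof of Lemma 3.3

PROOF. The bound on $|\mathcal S|$ fails with probability at most $\delta$ by Markov's inequality.

Take a $1/(2\kappa)$-net of the ball of radius $2$, with at most $(9\kappa)^d$ points. Each $g_c$ is $(2\kappa/n)$-Lipschitz on this ball. Hence every $x$ in the ball has a net point $x'$ with $\sum_c|g_c(x)-g_c(x')|\le1$.

Fix a net point with $u=\sum_c\min\{g_c(x'),1\}>V-1$. The corresponding sum over $\mathcal S$ has mean $n^{-1/4}u>8$ and independent terms in $[0,1]$. By the Chernoff bound, it exceeds $4$ except with probability at most

$$\exp(-n^{-1/4}u/8)\le\delta(9\kappa)^{-d}.$$

Take a union bound over the net. If $x\in K$, its net point satisfies $\sum_{c\in\mathcal S}g_c(x')\le3$, and so has $u\le V-1$. The claim follows. □

### A.2 Proof of Lemma 3.4

PROOF. Throughout, $\beta\le2\bar\beta$. Thus (3.2) and (3.3) give

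$$\beta U\ge-1\ \text{ on }K,\qquad \psi_\beta\ge-1,\qquad \psi_\beta(x^*)\le H.\tag{A.1}$$

Constants in $O(r^2)$ and $O(r^3)$ below do not depend on $r$.

*The local model.* Fix an accurate step and put $\Theta(z)=\theta+\hat\Sigma^{-1}(z-\hat m)$. By (F1) and (3.4), we have $E(3r)\subset\operatorname{int}K$, and on this set $\nabla^2\Phi$ is within a factor $1+O(r)$ of $\hat\Sigma^{-1}$. Integrating from $m$, where $\nabla\Phi(m)=\theta$, gives the first bound below. The second then follows from (3.5).

$$|\nabla\Phi(z)-\Theta(z)|_*=O(r^2),\qquad|\nabla\psi_\beta(z)-\nabla q(z)|_*=O(r^2)\qquad(z\in E(2r)).\tag{A.2}$$

We claim that $y\in E(r/2)$ at every step. This is true in the first step. If it holds in some step, the new point $y^+$ lies in $E(3r/2)$, and the new parameter is $\theta^+=\Theta(y^+)$.

By (A.2), $\theta^+$ is at distance $O(r^2)$ from $\nabla\Phi(y^+)$ in the local norm of $\Lambda$. Apply (F1) to $\Lambda$, using $m(\nabla\Phi(y^+))=y^+$. This gives

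$$\|y^+-m(\theta^+)\|_{\Sigma(\theta^+)^{-1}}=O(r^2).$$

For small $r$, condition (3.4) in the next step proves the claim.

*Long steps.* Let $D=|\tilde z-y|>r$ and $v=(\tilde z-y)/D$. The function $q$ is $1$-strongly convex in $|\cdot|$. For $0\le t\le r$, it follows that

$$\langle\nabla q(y+tv),v\rangle\le r^2-(D-t)\le r^2-(r-t).$$

Integrating and using (A.2),

$$\psi_\beta(y^+)-\psi_\beta(y)\le-r^2/2+O(r^3)\le-r^2/4.\tag{A.3}$$

*Centered steps.* Let $y$ now denote the point produced by a centered step. By (A.2), the dual local norm of $\nabla\psi_\beta(y)$ at $y$ is $O(r^2)$, and hence at most $1/2$. Convexity of $U$ and (F1) give, for every $z\in\operatorname{int}K$ and $t=\|z-y\|_y$,

$$\psi_\beta(z)\ge\psi_\beta(y)+t/2-\log(1+t)\ge\psi_\beta(y)+t/4-1.\tag{A.4}$$

So $y$ minimizes $\psi_\beta$ to within $1$. Taking $z=x^*$ and using (A.1),

$$\Phi(y)\le H+2,\qquad\|x^*-y\|_y\le4(H+2).$$

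Convexity also gives $\langle\nabla\Phi(y),x^*-y\rangle\le\Phi(x^*)-\Phi(y)\le H$. Therefore

$$\beta\langle\nabla U(y),y-x^*\rangle=\langle\nabla\psi_\beta(y),y-x^*\rangle+\langle\nabla\Phi(y),x^*-y\rangle\le3H+4\le7H.\tag{A.5}$$

*Counting steps.* Let $\beta_0,\dots,\beta_I$ be the successive values of $\beta$. Since $\log M$ and $\log\bar\beta$ are $O(\ell)$, we have $I=O(\sqrt d\,\ell)$. By (A.1) and (A.3), each value $\beta_i$ reaches a centered step. Let $y_i$ be the point it produces, and let $n_i$ be the number of long steps before it. Write $\psi_i=\psi_{\beta_i}$.

The initial point has $\Phi\le1$ by (3.4) and (F1). It has $\beta_0U\le1$ by (3.3). Hence $r^2n_0/4\le3$.

For $i\ge1$, we have $\psi_i=(1+h)\psi_{i-1}-h\Phi$. Use (A.3), and use (A.4) at both $y_i$ and $y_{i-1}$:

$$\begin{aligned}
\frac{r^2}4n_i&\le\psi_i(y_{i-1})-\psi_i(y_i)+1\\
&=(1+h)\big[\psi_{i-1}(y_{i-1})-\psi_{i-1}(y_i)\big]+h\big[\Phi(y_i)-\Phi(y_{i-1})\big]+1\\
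&\le3+h\big[\Phi(y_i)-\Phi(y_{i-1})\big].
\end{aligned}$$

The last term telescopes. The total number of steps is at most

$$I+1+\frac4{r^2}\big(3I+3+h(H+2)\big)=O(\sqrt d\,\ell).$$

Any finite sequence of accurate steps can be extended by steps that use the exact $m$, $\Sigma$ and $G$. This count therefore also bounds an unfinished accurate run.

*The output.* At termination, (A.5) gives $\langle\nabla U(y),y-x^*\rangle\le1/(2A)$. Let $z=z(y)$, $t=\|z-y\|$ and $s=\nabla G(z)+M(y-z)\in\partial(G+Q)(z)$. Since $\|y\|\le2$ and $\|x^*\|\le1$,

$$\begin{aligned}
\langle s,z-x^*\rangle&=\langle\nabla U(y),y-x^*\rangle-Mt^2+\langle\nabla G(z)-\nabla G(y),z-x^*\rangle+\langle\nabla G(y),z-y\rangle\\
&\le\frac1{2A}-(M-\kappa)t^2+5\kappa t\le\frac1{2A}+\frac{25}{16\bar\beta}\le\frac1A.
\end{aligned}$$

In the original variables, the output is $(\Delta/A)$-good. □

### A.3 Proof of Lemma 3.5

PROOF. *Sizes.* Always $\Sigma(\theta)\preceq4I$. The body $K$ has width at least $1/\kappa$ in every direction. It contains the double cone over any section with apexes on the two parallel supporting hyperplanes. Hence the marginal of $\pi_0$ along any unit vector has density at most $d\kappa$. This gives $\Sigma(0)\succeq I/(12d^2\kappa^2)$.

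An accurate step moves $\theta$ by $O(r)$ in the local norm of $\Lambda$, so it shrinks $\Sigma(\theta)$ by a factor of at most $2$. There are at most $T$ earlier steps. Consequently

$$\|\Sigma(\theta)^{-1}\|+\|\theta\|\le\exp\big(O(T+\ell)\big).\tag{A.6}$$

*Sampling.* Steps I and II draw $(d\ell)^{O(1)}$ points. By (F3) and (A.6), they can be coupled with exact independent samples, except with probability $\delta$, using $(d\ell)^{O(1)}$ membership tests. Each test costs at most $n^{3/4}/\delta$ queries. We may therefore treat the samples as exact.

Work in coordinates in which $\pi_\theta$ has mean zero and identity covariance. By (F2), the empirical mean and second-moment matrix of $N$ samples have total expected squared error $O(d^2/N)$, measured in Euclidean and Frobenius norm. Markov's inequality gives (3.4) except with probability $\delta$. Assume (3.4) from now on. In particular, $|u|_*\le3\|u\|$.

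*Probes.* Let $z_c$ maximize $g_c$ over the ellipsoid $\{z:\|z-m\|_{\Sigma^{-1}}\le1/10\}$, which contains $E(3r)$. On the set

$$\{x:\langle\nabla g_c(z_c),x-z_c\rangle\ge0\},$$

convexity gives $g_c(x)\ge g_c(z_c)$. This set is either the whole space or a halfspace whose boundary is within $1/10$ of a standard deviation from the mean. By (F2), its probability is at least $1/e-1/10>1/4$.

Thus, except with probability $n(3/4)^k\le\delta$, we have $0\le g_c\le b_c$ on $E(3r)$ for every $c$. Convexity then gives

$$|\nabla g_c(z)|_*\le b_c/r\qquad(z\in E(2r)).\tag{A.7}$$

All probes lie in $K$, so Lemma 3.3 gives $\sum_c\min\{b_c,1\}\le W$.

*The mini-batch.* Since $\tau\le1$,

$$\mathbb E|\mathcal B|\le W/\tau=n^{3/4}(d\ell)^{O(1)}.$$

Except with probability $\delta$, we have $|\mathcal B|\le W/(\tau\delta)$.

Fix $z\in E(2r)$ and $v$ with $|v|=1$. The error $\langle\nabla\hat G(z)-\nabla G(z),v\rangle$ is a sum of independent centered terms, one for each $c$ with $b_c<\tau$. By (A.7), each term is at most $\tau/r$ in absolute value, and the total variance is at most $\tau W/r^2$.

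Put $\eta=r^2/(6\bar\beta)$. By Bernstein's inequality, the absolute error exceeds $\eta$ with probability at most

$$2\exp\Big(-\frac{\eta^2r^2}{3\tau W}\Big)=2\exp\Big(-\frac{C_1r^6d\ell}{108}\Big).$$

Since $p_c\ge1/n$, the function $\hat G$ is $n\kappa$-smooth, and $\nabla\hat G-\nabla G$ is $2n\kappa$-Lipschitz. Take a Euclidean $\eta/(6n\kappa)$-net of $E(2r)\subset K$, and a $1/2$-net of the unit sphere of $|\cdot|$. There are $\exp(O(d\ell))$ pairs of net points.

For large $C_1$, a union bound shows that all these errors are at most $\eta$, except with probability $\delta$. Passing from the nets to all directions and points gives

$$|\nabla\hat G(z)-\nabla G(z)|_*\le2\eta+\eta\qquad(z\in E(2r)),$$

which is (3.5).

*The inner solve.* The function $q$ is $1/9$-strongly convex in the Euclidean norm. By (A.6), its smoothness constant $L_q$ is $\exp(O(T+\ell))$. By (3.3), $|\widetilde Q|=O(M)$ on the ball of radius $2$, so convexity and smoothness give $\|\nabla\widetilde Q\|=O(M)$ there. Hence $\|\nabla q(0)\|$, and with it the norm of the minimizer $z_q$, is $\exp(O(T+\ell))$.

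If $\|\nabla q(z)\|>r^2/3$, then

$$\langle\nabla q(z),z-z_q\rangle\ge\|\nabla q(z)\|^2/L_q.$$

The gradient cut at $z$ therefore retains the ball of radius $r^2/(3L_q)$ around $z_q$. The volume decrease of the ellipsoid method now yields a point with $\|\nabla q\|\le r^2/3$ within $O(d^2(T+\ell))$ gradients. This point meets the requirement of Step IV. Each gradient costs $d|\mathcal B|$ scalar queries. □

### A.4 Proof of Theorem 3.6 and Corollary 3.7

PROOF. The map $\mathcal T$ is nonexpansive and fixes $w^*$, so $e(w)\le2\|w-w^*\|$. The vector

$$s=\nabla F(\mathcal T(w))-\nabla F(w)+L(w-\mathcal T(w))$$

belongs to $\partial P(\mathcal T(w))$ and has norm at most $2Le(w)$. By strong convexity,

$$\|\mathcal T(w)-w^*\|\le2\kappa e(w),$$

and $\mathcal T(w)$ is $(4L^2e(w)^2/\mu)$-good. At termination, the output therefore has error at most

$$2\kappa e(w)\le\varepsilon\,e(w^{(0)})/2\le\varepsilon\|w^{(0)}-w^*\|.$$

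Every round starts from a good point. Since $J_0=O(\ell)$, Lemmas 3.3–3.5 show that all its epochs succeed except with probability $O(J_0T\delta)$. This is at most $1/2$ for large $C_0$. On success, (2.1) gives

$$e(w')\le2\|w'-w^*\|\le4\kappa A^{-J_0/2}e(w)\le e(w)/(\kappa A),$$

so the round is accepted.

At most $\lceil\log(4\kappa/\varepsilon)/\log(\kappa A)\rceil$ accepted rounds are needed. Each takes at most two attempts in expectation. The expected number of epochs is thus

$$O\Big(\frac{\log(4\kappa/\varepsilon)+\log(\kappa A)}{\log A}\Big)=O(J).$$

Whether it succeeds or not, an epoch uses one gradient pass, at most $kT=O(\sqrt d\,\ell^2)$ value passes, and $n^{3/4}(d\ell)^{O(1)}$ further queries. Each round adds $O(1)$ gradient passes. The two summary bounds follow from $n^{3/4}X\le n+X^4$.

Under the hypotheses of the corollary, $J=O_a(1)$ and $\ell=O_a(\log n)$. Hence $\sqrt d\,\ell^2=O_a(d)$ and $\ell=O_a(d)$. With $c_0=1/(8C)$, we also have $(d\ell)^{4C}=O_a(n)$. □

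### A.5 Proof of Theorem 4.1

PROOF. *(a)* Let $f_c(w)=\frac12\|w\|^2-\langle a_c,w\rangle$, where the $a_c$ are independent standard Gaussian vectors. Then $w^*$ is their average, and $\mathbb E\|w^*\|^2=d/n$.

A scalar query reveals one linear functional of one $a_c$. After $u$ adaptive queries, the $a_c$ are conditionally independent Gaussians. Their covariances are orthogonal projections of total rank at least $nd-u$. Any estimate therefore has expected squared error at least $(nd-\mathbb Eu)/n^2$. This forces $\mathbb Eu\ge(1-10^{-4})nd$ and proves (a).

A first-order call lowers the total rank by at most $d$. The same argument gives the term $\Omega(n)$ in (b).

*(b)* Let $N$ be the largest even integer not exceeding $c_1$ times the minimum in the statement, for a small absolute constant $c_1$. If $N=0$, the bound $\Omega(n)$ suffices. Otherwise put

$$a=\frac1{2\sqrt N},\qquad\gamma=\frac a{4N},\qquad\rho=8N^2.$$

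*The instance.* Choose uniformly random orthonormal vectors $v_1,\dots,v_N$. Independently, choose uniformly random distinct indices $i_2,\dots,i_N$. Let $\mathbb B$ be the unit ball and $\Pi$ the projection onto it. Set

$$K_{i_j}=\mathbb B\cap\{w:\langle v_{j-1}-v_j,w\rangle\le\gamma\},$$

and $K_c=\mathbb B$ for all other $c$. Define

$$f_c(w)=\tfrac12\|w\|^2-Na\langle v_1,w\rangle+\tfrac{n\rho}2\operatorname{dist}(w,K_c)^2.$$

Each $f_c$ is $1$-strongly convex and $(1+n\rho)$-smooth, and $1+n\rho\le\kappa$. If $\Pi w\in K_c$, then the value and gradient of $f_c$ at $w$ are the same as they would be with $K_c=\mathbb B$.

*The optimum.* Write $x_j=\langle v_j,w\rangle$. Projection onto a halfspace containing the origin does not increase the norm. On $\mathbb B$, the average of the components therefore equals

$$\tfrac12\|w\|^2-Nax_1+\tfrac\rho4\sum_{j=2}^N(x_{j-1}-x_j-\gamma)_+^2.$$

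Consider the minimizer of this expression over $\mathbb R^d$. It lies in the span of the $v_j$. Its coordinates are nonnegative, because replacing them by their positive parts does not increase the expression.

Put $t_1=Na$, $t_{N+1}=0$ and $t_j=\frac\rho2(x_{j-1}-x_j-\gamma)_+$ for $2\le j\le N$. Stationarity gives $x_j=t_j-t_{j+1}$. Hence $\sum_jx_j=Na$ and $x_j\le t_j\le Na$. If $j\ge2$ and $x_j>0$, then $t_j>0$ and so $x_{j-1}>x_j$. In all cases,

$$0\le x_{j-1}-x_j\le\gamma+\frac{2Na}\rho=\frac a{2N}.$$

Every $x_j$ therefore lies in $[a/2,3a/2]$. The minimizer has norm at most $3/4$, so it is interior to $\mathbb B$ and equals $w^*$.

*A modified oracle.* Fix the algorithm's internal randomness and allow it $N_0=nN/160$ calls. Keep a counter $j$, initially $1$, and increase it whenever $i_{j+1}$ is queried. After this update, answer truthfully for $i_2,\dots,i_j$. For all other indices, answer as if $K_c=\mathbb B$.

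While the counter equals $j$, the transcript depends only on $v_1,\dots,v_j$ and $i_2,\dots,i_j$. Conditionally on these, $i_{j+1}$ is uniform among at least $n/2$ indices. The next increase therefore comes within $n/40$ calls with probability at most $1/20$.

For the counter to exceed $N/2$ within $N_0$ calls, at least $N/4$ of its first $N/2$ increases must come this quickly. By Markov's inequality, this has probability at most $1/10$.

Under the same conditioning, each $v_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For the next query or output $w$, concentration on the sphere gives

$$\mathbb P\big(|\langle v_l,\Pi w\rangle|>\gamma/2\big)\le2\exp\Big(-\frac d{1024N^3}\Big).$$

There are at most $(N_0+1)N$ such events. For small $c_1$, their union has probability at most $1/10$.

*Conclusion.* With probability at least $4/5$, neither exceptional event occurs. Then every query satisfies $\Pi w\in K_{i_l}$ for all $l\ge j+2$, so the modified and true oracles give the same transcript. Moreover, any output made within $N_0$ calls satisfies

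$$\|w-w^*\|\ge\|\Pi w-w^*\|\ge\sqrt{N/2}\cdot\frac a4=\frac1{8\sqrt2}>\frac{\|w^*\|}{10}.$$

Suppose the algorithm made at most $N_0/10$ calls in expectation on every instance. By Markov's inequality, with probability at least $0.89$ it would stop within $N_0$ calls with error at most $\|w^*\|/10$. This contradicts the preceding bound. □
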